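# Stochastic Linear Quadratic Regulator for Control Systems with Markov-Modulated Proportional Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon linear quadratic problem for an Itô equation whose drift and diffusion contain the state and the control at a delayed time $\tau(t)$. The coefficients are constant, and the cost is positive definite with a polynomial time weight. The slope of $\tau$ lies in $(0,1)$ and is governed by an observed irreducible finite Markov chain independent of the noise. We prove that the system is stabilizable for a given weight, uniformly in the initial time, if and only if its undelayed drift is stabilizable and a frequency-dependent algebraic Riccati equation has a bounded nonnegative solution. We also construct stabilizing feedback laws. Three scalar families are solved explicitly, under nondegeneracy assumptions. We obtain the exact mean-square exponent of the stochastic pantograph equation with stable undelayed part, and the best exponent attainable when the control enters the noise. We also find an input-delay system that is stabilizable at every polynomial rate exactly when the slope is constant.

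## 1. Introduction

Let $W$ be a scalar Brownian motion. Let $\eta$ be an independent irreducible Markov chain on a finite set, with generator $\Lambda=(\lambda_{jl})$ and stationary law $(p_j)$. Given slopes $a_j\in(0,1)$, put
$$\tau(t)=\int_0^t a_{\eta_r}\,dr,\qquad \bar a=\sum_j p_ja_j .$$
Write $w_t=(X_t,u_t)\in\mathbb R^n\times\mathbb R^m$ for the state and the control, allowing $m=0$. We consider the system
$$dX_t=\big(A_0w_t+A_1w_{\tau(t)}\big)dt+\big(C_0w_t+C_1w_{\tau(t)}\big)dW_t,\qquad t\ge s, \tag{1.1}$$
where $A_0=[A\ \ B_0]$, with the cost
$$J_s(u)=E\int_s^\infty \varrho_t\,w_t^\top Mw_t\,dt,\qquad \varrho_t=(t-\tau(t))^\gamma . \tag{1.2}$$
All matrices are constant, $M>0$, and $\gamma\in\mathbb R$. The weight $\varrho_t$ is comparable to $t^\gamma$. A chain with one state gives the pantograph delay $\tau(t)=at$.

Li and Han [1] derive a finite-horizon maximum principle for an increasing random delayed time independent of $W$. For the scalar system (1.1) with $\tau(t)=at$, they express the optimal control through an anticipated backward equation of the type introduced by Peng and Yang [2]. This leaves open the long-run questions about the regulator: when can the system be stabilized, at what rate, and by which feedback?

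Without delay, stabilizability is characterized by an algebraic Riccati equation [3, 4]. Zhang and Xu [5] obtain such a characterization for a constant input delay. Wakaiki, Ogura and Hespanha [6] treat sampled-data systems with Markovian delays.

For proportional delay, Kato and McLeod [7] find the exact polynomial rate of the deterministic scalar equation. Appleby and Buckwar [8] study
$$dX_t=(AX_t+BX_{at})dt+(DX_t+FX_{at})dW_t . \tag{1.3}$$
They prove polynomial mean-square bounds when $2A+D^2<0$, and decay when $2A+D^2+F^2+2|B+DF|<0$. Further sufficient conditions appear in [9, 10], and perturbed pantograph equations are studied in [11]. Appleby, Mao and Riedle [12] give an exact mean-square criterion for scalar autonomous equations with bounded delay. We know of no exact criterion for (1.1), or even for (1.3).

Since $t-\tau(t)\to\infty$, the delayed signal is known long in advance, but the speed at which it will be replayed is not. We exploit this through a Riccati equation with two unknowns. A matrix $P$ prices a fresh impulse of noise. A matrix function $Q(\omega)$ prices the signal at frequency $\omega$, together with all its later replays. Theorem 3.1 shows that this equation determines exactly the weights $\gamma$ for which the optimal cost is bounded uniformly in the initial time.

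The criterion can be evaluated. Consider (1.3) with $2A+D^2<0$, $BD\ne AF$ and a deterministic initial value $X_0\neq0$. We show that $EX_t^2$ decays at a polynomial rate if and only if $|B|<|A|$ and
$$(D^2+F^2)\,\mathcal E+2DF|A|\,\frac{\mathcal E-1}{B}<2|A|,\qquad \mathcal E=\prod_{k\ge0}\frac{A^2-a^{2k+1}B^2}{A^2-a^{2k}B^2},$$
where $(\mathcal E-1)/B$ means $0$ if $B=0$.

Section 2 contains the estimates for the delayed equation. Section 3 proves the Riccati criterion, and Section 4 solves the scalar cases.

## 2. Stochastic differential equation with Markov-modulated proportional delay

Let $(\mathcal F_t)$ be the augmented filtration of $(W,\eta)$. Controls are progressively measurable and satisfy $E\int_s^T|u_t|^2dt<\infty$ for all $T$. Put $a_-=\min a_j$ and $a_+=\max a_j$. The letters $K$ and $\delta$ denote positive constants that may change. Since $a_-\le\dot\tau\le a_+<1$,
$$K^{-1}t^\gamma\le\varrho_t\le Kt^\gamma,\qquad |\dot\varrho_t|\le K\varrho_t/t . \tag{2.1}$$
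A change of variables gives, pathwise,
$$\int_s^\infty\varrho_t|f_{\tau(t)+r}|^2dt\le K\int_{\tau(s)}^\infty\varrho_t|f_t|^2dt,\qquad s\ge1,\quad 0\le r\le(1-a_+)s. \tag{2.2}$$

An initial datum at time $s$ consists of $X_s=\xi$ and a history $w=\phi$ on $[\tau(s),s)$. Both are $\mathcal F_s$-measurable and square integrable, and $\phi$ is extended by zero. At $s=0$ the history is empty. For $s\geq 1$, let $V_s(\xi,\phi)=\inf_uJ_s(u)$.

**Definition.** The system is *$\gamma$-stabilizable* if there is a constant $K$ such that, for all $s\ge1$ and all data,
$$V_s(\xi,\phi)\le K\,E\Big[\varrho_s|\xi|^2+\int_{\tau(s)}^s\varrho_t|\phi_t|^2dt\Big]. \tag{2.3}$$

This property does not depend on the choice of $M>0$.

Let $\mathbb H_s$ be the space of progressively measurable processes that vanish before $s$ and satisfy $\|f\|^2:=E\int_s^\infty\varrho_t|f_t|^2dt<\infty$. We write $\hat f(\omega)=\int e^{-i\omega t}f_t\,dt$ and $|v|_P^2=v^*Pv$. For a bounded matrix function $Q\ge0$, put
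$$\|f\|_Q^2=\frac1{2\pi}E\int_{\mathbb R}\big|\widehat{\varrho^{1/2}f}(\omega)\big|^2_{Q(\omega)}d\omega .$$
In particular, $J_s=\|w\|_M^2$ when $w$ is restricted to $[s,\infty)$.

**Lemma 2.1.** For every datum and control, (1.1) has a unique solution. Moreover,
$$E\sup_{s\le t\le T}|X_t|^2\le K_T\,E\Big[|\xi|^2+\int|\phi_t|^2dt+\int_s^T|u_t|^2dt\Big].$$

*Proof.* The terms containing $\phi$ or $u$ are square integrable forcing terms, because $\dot\tau\ge a_-$. The remaining terms are linear and bounded by $K\sup_{s\le r\le t}|X_r|$. Picard iteration and Gronwall's inequality apply. ∎

**Lemma 2.2.** Let $k$ be a kernel supported in $[-\ell,\infty)$ with $|k(r)|\le Ke^{-\delta|r|}$. As $s\to\infty$, uniformly in $f\in\mathbb H_s$,
$$E\int\big|\varrho^{1/2}(k*f)-k*(\varrho^{1/2}f)\big|^2dt\le o(1)\|f\|^2 .$$

*Proof.* By (2.1), $|(\varrho_t/\varrho_{t-r})^{1/2}-1|\le e^{K|r|/s}-1$ whenever $t,t-r\ge s/2$. Apply Young's inequality and dominated convergence. ∎

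From now on,
$$\mu=\bar a^{\,-1-\gamma}.$$

**Lemma 2.3.** Fix $\ell\ge0$. Let $f_j(\sigma)$ be jointly measurable, $\mathcal F_{\sigma+\ell}$-measurable for each $\sigma$, and zero for $\sigma<s-\ell$. As $s\to\infty$, uniformly over such families with finite right side,
$$\Big|E\int_s^\infty\varrho_tf_{\eta_t}(\tau(t))dt-\mu\sum_jp_jE\int\varrho_\sigma f_j(\sigma)d\sigma\Big|\le o(1)\sum_jE\int\varrho_\sigma|f_j(\sigma)|d\sigma .$$

*Proof.* Let $\theta=\tau^{-1}$. For large $s$ we have $\tau(s)<s-\ell$. The substitution $t=\theta(\sigma)$ turns the first integral into $\sum_jE\int f_j(\sigma)Y_j(\sigma)d\sigma$, where
$$Y_j(\sigma)=a_j^{-1}\mathbf 1_{\{\eta_{\theta(\sigma)}=j\}}(\theta(\sigma)-\sigma)^\gamma .$$

Put $r=\sigma-\tau(\sigma+\ell)$. This variable is $\mathcal F_{\sigma+\ell}$-measurable and differs by at most $\ell$ from $\sigma-\tau(\sigma)\ge(1-a_+)\sigma$. Given $\mathcal F_{\sigma+\ell}$, the pair $(\theta(\sigma)-\sigma-\ell,\eta_{\theta(\sigma)})$ has the law of $(\theta(r),\eta_{\theta(r)})$ for a chain started at $\eta_{\sigma+\ell}$.

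As $r\to\infty$, the ratio $\theta(r)/r\in[1,1/a_-]$ tends to $1/\bar a$ almost surely. The process $\eta_{\theta(\cdot)}$ is an irreducible chain with generator $(\lambda_{jl}/a_j)$, so its law tends to $(p_ja_j/\bar a)$. There are finitely many starting states. Hence
$$E[Y_j(\sigma)\mid\mathcal F_{\sigma+\ell}]=(\mu p_j+o(1))\varrho_\sigma ,$$
with a deterministic bound on the $o(1)$. ∎

## 3. The algebraic Riccati equation

Let $\mathcal C$ be the cone of pairs $S=(P,Q)$ in which $P\ge0$ is a real symmetric $n\times n$ matrix and $Q\ge0$ is a bounded Borel Hermitian $(n+m)\times(n+m)$ matrix function with $Q(-\omega)=\overline{Q(\omega)}$. Inequalities between pairs are understood componentwise and for every $\omega$. When $(A,B_0)$ is stabilizable, we define two maps on $\mathcal C$.

The first is the cost of an impulse:
$$\xi^\top\mathcal R_1(S)\xi=\inf\frac1{2\pi}\int\hat w^*\big(Q+C_0^\top PC_0\big)\hat w\,d\omega .$$
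The infimum is over $w=(x,u)\in L^2(0,\infty)$ with $\dot x=A_0w$ and $x_0=\xi$.

The second is the cost of a replayed oscillation. Take $\eta$ stationary on $\mathbb R$, and let $y_t=e^{i\omega\tau(t)}v$ with $v\in\mathbb C^{n+m}$. Consider the processes
$$w_t=(x_t,u_t)=e^{i\omega\tau(t)}G\big((\eta_{t+r})_{r\le0}\big),\qquad \dot x=A_0w+A_1y,$$
with $G$ square integrable. Each has a spectral measure $\Xi_w$, defined by $Ew_{t+r}w_t^*=\int e^{i\nu r}\Xi_w(d\nu)$. Put
$$v^*\mathcal R_2(S)(\omega)v=\inf_w\Big\{\int\operatorname{tr}\big(Q(\nu)\Xi_w(d\nu)\big)+E|C_0w_0+C_1v|_P^2\Big\}.$$

Both infima are quadratic forms, and they are finite by Lemma 3.3 below. As infima of nonnegative linear functions of $S$, they are monotone, positively homogeneous and superadditive. The Riccati equation is
$$S=\mathcal T(S),\qquad \mathcal T(S):=\big(\mathcal R_1(S),\,M+\mu\mathcal R_2(S)\big). \tag{3.1}$$
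Let $S_0=0$ and $S_{k+1}=(P_{k+1},Q_{k+1})=\mathcal T(S_k)$. This sequence is increasing.

**Theorem 3.1.** For (1.1)–(1.2), the following are equivalent.

1. The system is $\gamma$-stabilizable.
2. $(A,B_0)$ is stabilizable, and $\mathcal T(S)\le S$ for some $S\in\mathcal C$.
3. $(A,B_0)$ is stabilizable, and (3.1) has a solution $(P,Q)\in\mathcal C$.

These conditions hold exactly when $\mu<\mu^*$, for a number $\mu^*\in[0,\infty]$ independent of $M$. When they hold, we also have the following.

(a) The solution is unique and $P>0$. The functions $Q_k$ are rational, and $S_k\to(P,Q)$ uniformly at a geometric rate.

(b) As $s\to\infty$, uniformly in $\xi$,
$$V_s(\xi,0)=(1+o(1))E[\varrho_s|\xi|_P^2].$$

(c) For each $\varepsilon>0$ there is a feedback law
$$u_t=K_0X_t+K_1\zeta_t+K_2w_{\tau(t)}+\int_0^\ell k_{\eta_t}(r)w_{\tau(t)+r}\,dr,\qquad \dot\zeta=A_\Delta\zeta+B_\Delta w,\quad\zeta_s=0, \tag{3.2}$$
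with $\ell<\infty$ and $\zeta$ finite-dimensional, whose cost satisfies the bound (2.3) for all large $s$. For zero history and large $s$, its cost is at most $(1+\varepsilon)V_s(\xi,0)$.

**Remark 3.2.** Put $\beta^*=\log\mu^*/\log\bar a$. The condition $\mu<\mu^*$ reads $\gamma<-1-\beta^*$. Thus $t^{\beta^*}$ is the critical mean-square rate in the integrated sense of (2.3). For $\tau(t)=at$, the second map is a finite-dimensional minimization:
$$v^*\mathcal R_2(S)(\omega)v=\min\big\{|w|^2_{Q(a\omega)}+|C_0w+C_1v|_P^2:\ w=(x,u),\ ia\omega x=A_0w+A_1v\big\}. \tag{3.3}$$

We prepare the proof by a completion of squares with a feedforward term, as in classical preview control [13].

Call $S\in\mathcal C$ *regular* if $Q$ is rational and $Q\ge\delta I$ for some $\delta>0$. Fix a regular $S$, and let $(A,B_0)$ be stabilizable. By the rational spectral factorization theorem [14],
$$Q(\omega)=\Delta(i\omega)^*\Delta(i\omega),\qquad \Delta(z)=D_\Delta+C_\Delta(z-A_\Delta)^{-1}B_\Delta ,$$
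with real matrices and $A_\Delta$ Hurwitz. For $\chi=(x,\zeta)$ and $w=(x,u)$, define the bold matrices by $\mathbf J\xi=(\xi,0)$ and
$$\mathbf A\chi+\mathbf Bu+\mathbf Gy=\big(A_0w+A_1y,\ A_\Delta\zeta+B_\Delta w\big),$$
$$e:=\mathbf C\chi+\mathbf Du+\mathbf Fy=\big(C_\Delta\zeta+D_\Delta w,\ P^{1/2}(C_0w+C_1y)\big).$$

The pair $(\mathbf A,\mathbf B)$ is stabilizable and $\mathbf D$ is injective. The matrix $\begin{pmatrix}\mathbf A-i\omega&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}$ is injective for every real $\omega$, since a null vector satisfies $\Delta(i\omega)w=0$. Under these three conditions, the standard Riccati theorem [15, Chapter 13] provides $\Sigma\ge0$ and $\mathbf K$ such that $\mathbf A_c=\mathbf A+\mathbf B\mathbf K$ is Hurwitz and, with $\mathbf C_c=\mathbf C+\mathbf D\mathbf K$,
$$\mathbf A_c^\top\Sigma+\Sigma\mathbf A_c+\mathbf C_c^\top\mathbf C_c=0,\qquad \mathbf B^\top\Sigma+\mathbf D^\top\mathbf C_c=0 .$$
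For $m=0$ this is a Lyapunov equation.

Put $\mathbf R=\mathbf D^\top\mathbf D$ and $\mathbf L=\mathbf C_c^\top\mathbf F+\Sigma\mathbf G$, and define
$$U(\chi,h,y)=\mathbf K\chi-\mathbf R^{-1}(\mathbf D^\top\mathbf Fy+\mathbf B^\top h),$$
$$\Gamma(h,y)=|\mathbf Fy|^2+2\operatorname{Re}h^*\mathbf Gy-|\mathbf D^\top\mathbf Fy+\mathbf B^\top h|^2_{\mathbf R^{-1}} .$$
For all complex vectors $\chi,u,h,y$,
$$|e|^2+2\operatorname{Re}\big[(\Sigma\chi+h)^*(\mathbf A\chi+\mathbf Bu+\mathbf Gy)-\chi^*(\mathbf A_c^\top h+\mathbf Ly)\big]=|u-U|_{\mathbf R}^2+\Gamma(h,y). \tag{3.4}$$
Indeed, with $u=\mathbf K\chi+u_1$, both sides equal $|\mathbf Du_1+\mathbf Fy|^2+2\operatorname{Re}h^*(\mathbf Bu_1+\mathbf Gy)$.

Next define matrix kernels by
$$a_j\kappa_j'=\mathbf A_c^\top\kappa_j+\sum_l\lambda_{jl}\kappa_l,\qquad a_j\kappa_j(0)=\mathbf L .$$
They decay exponentially. To see this, take $Z>0$ with $\mathbf A_cZ+Z\mathbf A_c^\top=-I$, and use the inner product $\langle\kappa,\tilde\kappa\rangle=\operatorname{tr}(\kappa^\top Z\tilde\kappa)$. Stationarity of $(p_j)$ gives $\sum_{j,l} p_j\lambda_{jl}\langle\kappa_j,\kappa_l\rangle\le0$. Therefore
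$$\frac d{dr}\sum_jp_ja_j\langle\kappa_j,\kappa_j\rangle\le-\sum_jp_j|\kappa_j|^2 .$$

Given a signal $\psi$, put
$$\mathsf h_j(\sigma)=\int_0^\ell\kappa_j(r)\psi_{\sigma+r}\,dr,\qquad h_t=\mathsf h_{\eta_t}(\tau(t)),\qquad y_t=\psi_{\tau(t)} . \tag{3.5}$$
Differentiation gives
$$a_j\mathsf h_j'+\sum_l\lambda_{jl}\mathsf h_l=-\mathbf A_c^\top\mathsf h_j-\mathbf L\psi_\sigma+a_j\kappa_j(\ell)\psi_{\sigma+\ell}.$$
If $\psi$ is adapted and $\tau(t)+\ell\le t$, then each $\mathsf h_j(\tau(t))$ is adapted and absolutely continuous. Consequently
$$dh_t=\big(-\mathbf A_c^\top h_t-\mathbf Ly_t+a_{\eta_t}\kappa_{\eta_t}(\ell)\psi_{\tau(t)+\ell}\big)dt+dN_t, \tag{3.6}$$
where $dN_t=\sum_j\mathsf h_j(\tau(t))\,(d\mathbf 1_{\{\eta_t=j\}}-\lambda_{\eta_tj}dt)$ defines a purely discontinuous martingale. For bounded deterministic $\psi$ we may take $\ell=\infty$, and the term with $\kappa(\ell)$ disappears.

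**Lemma 3.3.** For regular $S$,
$$\mathcal R_1(S)=\mathbf J^\top\Sigma\mathbf J,\qquad v^*\mathcal R_2(S)(\omega)v=\sum_jp_j\,\Gamma\Big(\int_0^\infty\kappa_j(r)e^{i\omega r}dr\,v,\ v\Big).$$
In particular, $\mathcal T(S)$ is regular.

*Proof.* For the first formula, take $\zeta_0=0$ and integrate (3.4) with $h=y=0$. The cost equals $|\mathbf J\xi|_\Sigma^2+\int|u-\mathbf K\chi|_{\mathbf R}^2dt$, and $u=\mathbf K\chi$ is admissible.

For the second, take $\psi_\sigma=e^{i\omega\sigma}v$, $\ell=\infty$ and $\zeta_t=\int_{-\infty}^te^{A_\Delta(t-r)}B_\Delta w_r\,dr$. The quantity to be minimized is $E|e_0|^2$. The mean of $|\chi_t|_\Sigma^2+2\operatorname{Re}h_t^*\chi_t$ is constant, because the phases cancel. Hence (3.4) and (3.6) give
$$E|e_0|^2=E|u_0-U(\chi_0,h_0,y_0)|_{\mathbf R}^2+E\,\Gamma(h_0,y_0).$$
The first term vanishes for the admissible choice
$$\chi_t=\int_{-\infty}^te^{\mathbf A_c(t-r)}\big(\mathbf Gy_r+\mathbf BU(0,h_r,y_r)\big)dr,\qquad u=U(\chi,h,y).$$
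Finally, the $\kappa_j$ are decaying exponential polynomials, so their transforms are bounded rational functions. ∎

The next lemma connects these stationary problems with the delayed system.

**Lemma 3.4.** Let $S$ be regular and $\varepsilon>0$. There are $\ell$ and $s_0$ with the following property. Let $s\ge s_0$, and let $\psi$, $g$ and $w=(x,u)$ belong to $\mathbb H_s$ and satisfy
$$dx_t=(A_0w_t+A_1\psi_{\tau(t)})dt+g_t\,dW_t,\qquad x_s=\xi .$$
Put $z_t=C_0w_t+C_1\psi_{\tau(t)}$. Define $\zeta$ as in (3.2), and $h,y$ by (3.5). Then
$$\|w\|_Q^2+\|z\|_P^2=E\varrho_s|\xi|^2_{\mathcal R_1(S)}+\mu\|\psi\|^2_{\mathcal R_2(S)}+\|g\|^2_{\mathcal R_1(S)}+\|u-U(\chi,h,y)\|_{\mathbf R}^2+\mathrm{err},$$
where $|\mathrm{err}|\le\varepsilon(\|w\|^2+\|\psi\|^2)$.

*Proof.* Fix $\ell$, and take $s$ large enough that $(1-a_+)s>\ell$. Then $h_s=0$. By Lemma 2.2 and (2.2),
$$\|\chi\|\le K\|w\|,\qquad \|h\|+\|y\|+\|\psi_{\tau(\cdot)+\ell}\|\le K\|\psi\|,$$
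with $K$ independent of $\ell$ and of large $s$.

Apply Itô's formula to $\varrho_tY_t$, where $Y=|\chi|_\Sigma^2+2h^\top\chi$. The bracket of $\chi$ with $N$ vanishes. On bounded intervals the suprema of $|\chi|$ and $|\mathsf h_j(\tau(\cdot))|$ are square integrable, so the stochastic integrals have mean zero. Since $E\int\varrho|Y|dt<\infty$, we have $E\varrho_TY_T\to0$ along a sequence $T\to\infty$. Using (3.4), (3.6) and Lemma 3.3, we get
$$\begin{aligned}\|e\|^2={}&E\varrho_s|\xi|^2_{\mathcal R_1(S)}+\|g\|^2_{\mathcal R_1(S)}+\|u-U\|_{\mathbf R}^2+E\int_s^\infty\varrho_t\Gamma(h_t,y_t)dt\\&+E\int_s^\infty\big(\dot\varrho_tY_t+2\varrho_ta_{\eta_t}\chi_t^\top\kappa_{\eta_t}(\ell)\psi_{\tau(t)+\ell}\big)dt .\end{aligned}$$
The last integral is bounded in modulus by $K(s^{-1}+e^{-\delta\ell})(\|w\|^2+\|\psi\|^2)$. Lemma 2.2 and Plancherel's theorem give
$$\|e\|^2=\|w\|_Q^2+\|z\|_P^2+o(1)\|w\|^2.$$

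By Lemma 2.3, the integral of $\Gamma$ equals
$$\mu\sum_jp_jE\int\varrho_\sigma\Gamma(\mathsf h_j(\sigma),\psi_\sigma)\,d\sigma+o(1)\|\psi\|^2 .$$
Move $\varrho^{1/2}$ inside the integral defining $\mathsf h_j$, using Lemma 2.2, and apply Plancherel's theorem. Replacing $\int_0^\ell\kappa_j(r)e^{i\omega r}dr$ by the integral over $(0,\infty)$ costs at most $Ke^{-\delta\ell}\|\psi\|^2$. By Lemma 3.3, the resulting expression is $\mu\|\psi\|^2_{\mathcal R_2(S)}$. Now choose $\ell$, and then $s_0$. ∎

The following argument is the usual one for concave monotone operators [16].

**Lemma 3.5.** If $(S_k)$ is bounded, then it converges uniformly and geometrically to the unique solution of (3.1) in $\mathcal C$, and $P>0$.

*Proof.* We have $S_1=(0,M)$, so $S_k$ is regular for $k\ge1$. In the definition of $\mathcal R_1$,
$$|\xi|^2=-2\int_0^\infty x^\top A_0w\,dt\le K\int_0^\infty|w|^2dt .$$
Hence $P_2>0$. Since also $Q_2\ge M$, there is $\delta\in(0,1)$ with $S_2\ge\delta S_l$ for all $l$.

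Suppose that $\vartheta\in[0,1]$ and $S_k\ge\vartheta S_l=\vartheta S_l+(1-\vartheta)S_0$ for all $l$. Monotonicity and concavity of $\mathcal T$, used twice, give
$$S_{k+2}\ge\vartheta S_{l+2}+(1-\vartheta)S_2\ge(\vartheta+(1-\vartheta)\delta)S_{l+2}.$$
Thus the limit $S_\infty$ satisfies $\vartheta_kS_\infty\le S_{2k}\le S_\infty$, where $\vartheta_k=1-(1-\delta)^k$. It is a fixed point because $S_{2k+1}\le\mathcal T(S_\infty)\le\vartheta_k^{-1}S_{2k+1}$.

Any solution $S\in\mathcal C$ dominates every $S_k$. The same argument, with $S$ in place of $S_l$, shows that $S_{2k}\to S$. ∎

**Proof of Theorem 3.1.** Condition 2 bounds $(S_k)$ by monotonicity. Lemma 3.5 therefore shows that conditions 2 and 3 are equivalent and imply (a).

*Step 1: condition 1 implies condition 3.* Take zero history and deterministic $\xi$. The delayed terms vanish on $[s,s/a_+)$. By (2.1) and (2.3), some control gives
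$$\int_s^{s/a_+}|EX_t|^2dt\le K|\xi|^2.$$
If $v^*A=\lambda v^*$, $v^*B_0=0$ and $\operatorname{Re}\lambda\ge0$, then $|v^*EX_t|\ge|v^*\xi|$ on this interval. Letting $s\to\infty$ forces $v=0$. By the Hautus test, $(A,B_0)$ is stabilizable.

Fix $k\ge1$, and put $\Pi=Q_{k+1}-M=\mu\mathcal R_2(S_k)$. Apply Lemma 3.4 with $S=S_k$ to a trajectory of finite cost and zero history, taking $\psi=w$ and $g=z$. Since $P_{k+1}\ge P_k$ and $\Pi\ge Q_k-M$, we obtain
$$\|w\|_M^2+2\varepsilon\|w\|^2\ge E\varrho_s|\xi|^2_{P_{k+1}},\qquad s\ge s_0(k,\varepsilon). \tag{3.7}$$
By (2.3), the matrices $P_k$ are bounded.

To bound $\Pi$, regard it as a Fourier multiplier on $L^2(\mathbb R)$. Take a real $f\in L^2$ of norm one with compact support in $[0,\infty)$. Choose $L$ beyond this support, with $\|\Pi f\|_{L^2(L,\infty)}\le\varepsilon$.

For large $s$, start the system at time $s+L$ with $\xi=0$ and history $\phi_t=\varrho_t^{-1/2}f(t-s)$. By (2.3), there is a trajectory $w\in\mathbb H_{s+L}$ with $\|w\|_M^2\le K$, where $K$ does not depend on $k,f,L$ or $s$. Since $\tau(s+L)<s$, Lemma 3.4 applies from time $s$, with $\psi=\phi+w$ and $g=z$. Moreover,
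$$\|\psi\|_\Pi^2\ge\langle f,\Pi f\rangle+\|w\|_\Pi^2-2\varepsilon\|w\| .$$
The same cancellations as in (3.7) give $\langle f,\Pi f\rangle\le K+K\varepsilon$. The operator $\Pi$ is real, symmetric and translation invariant. Hence $\Pi(\omega)\le KI$, uniformly in $k$, and Lemma 3.5 gives condition 3.

*Step 2: condition 3 implies condition 1.* Let $0<\varepsilon<1/4$, and put $S'=(P',Q')=(P_k,Q_k-\varepsilon M)$. This pair is regular. Superadditivity and monotonicity give
$$\mathcal R_1(S')\le P_{k+1}-\varepsilon P_2,\qquad \mu\mathcal R_2(S')\le Q_{k+1}-M.$$
By Lemma 3.5, we can fix $k\ge2$ so large that
$$\mathcal R_1(S')\le P'-\tfrac\varepsilon2P_2,\qquad \mu\mathcal R_2(S')\le Q'-(1-2\varepsilon)M . \tag{3.8}$$

Use the matrices and kernels associated with $S'$. For $\psi,g\in\mathbb H_s$, define $h,y$ by (3.5), and solve
$$d\chi=(\mathbf A\chi+\mathbf Bu+\mathbf Gy)dt+\mathbf Jg\,dW,\qquad u=U(\chi,h,y),\qquad\chi_s=0 . \tag{3.9}$$
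Set $\mathcal K(\psi,g)=(w,C_0w+C_1y)$. Since $\mathbf A_c$ is Hurwitz, a quadratic Lyapunov function and (2.1)–(2.2) show that $\mathcal K$ is bounded on $\mathbb H_s\times\mathbb H_s$, uniformly for large $s$.

Apply Lemma 3.4 with a sufficiently small error tolerance $\varepsilon'$. Together with (3.8), it shows that $\mathcal K$ is a strict contraction for the equivalent norm
$$\big(\|\psi\|_{Q'}^2+\|g\|_{P'}^2\big)^{1/2},$$
uniformly for $s\ge s_0$.

Let $(w^0,z^0)$ be the output of (3.9) when $\chi_s=\mathbf J\xi$, $\psi=\phi$ and $g=0$. By (2.2), its squared norm is bounded by the right side of (2.3). The equation
$$(w,z)=\mathcal K(w,z)+(w^0,z^0)$$
is exactly (1.1) under the feedback $u=U(\chi,h,y)$, which has the form (3.2). The contraction principle proves (2.3) for $s\ge s_0$. For $s<s_0$, use $u=0$ until $s_0$ and apply Lemma 2.1.

*Step 3: the remaining assertions.* For zero history, Lemma 3.4 and (3.8) show that this feedback satisfies
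$$(1-2\varepsilon)\|w\|_M^2\le E\varrho_s|\xi|_P^2+2\varepsilon'\|w\|^2 .$$
Both tolerances can be arbitrarily small. Combined with (3.7), this proves (b) and (c).

Condition 1 does not depend on $M$, and condition 2 persists when $\mu$ decreases. By (3.8), the pair $S'$ satisfies condition 2 with $M/4$ in place of $M$ and a slightly larger $\mu$. The admissible values of $\mu$ therefore form an open interval $(0,\mu^*)$. ∎

## 4. Scalar cases

### 4.1 The stochastic pantograph equation

For $0\le z<1$, put
$$\mathcal E(z)=\prod_{k\ge0}\frac{1-a^{2k+1}z}{1-a^{2k}z}.$$
For $\mu B^2<A^2$, put
$$\Phi(\mu)=\frac{D^2+\mu F^2}{2|A|}\,\mathcal E\Big(\frac{\mu B^2}{A^2}\Big)+\frac{DF}{B}\Big[\mathcal E\Big(\frac{\mu B^2}{A^2}\Big)-1\Big].$$
If $B=0$, the last term is $0$ and $A^2/B^2$ means $\infty$.

**Theorem 4.1.** Consider (1.3) with $0<a<1$, $2A+D^2<0$ and $BD\ne AF$. Then $\mu^*$ is the unique root of $\Phi(\mu)=1$ in $(0,A^2/B^2)$. For every deterministic $X_0\ne0$,
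$$\lim_{t\to\infty}\frac{\log EX_t^2}{\log t}=\beta^*=\frac{\log\mu^*}{\log a}.$$

*Proof. Step 1: the characteristic equation.* Let $c_0=D^2/(2|A|)$ and
$$c_k=\frac{B^{2k-2}}{2\pi}\int_{\mathbb R}\frac{(BD-AF)^2+F^2a^{2k}\omega^2}{\prod_{j=0}^k(A^2+a^{2j}\omega^2)}\,d\omega,\qquad k\ge1 .$$
We evaluate these using finite versions of an integral of Ramanujan [17]. Put
$$I_k=\frac1\pi\int_{\mathbb R}\prod_{j=0}^k(1+a^{2j}x^2)^{-1}dx.$$
For $k\geq1$, let $I_k'$ be the same integral with an extra factor $x^2$. Cancelling the last or the first factor gives
$$I_k+a^{2k}I_k'=I_{k-1},\qquad I_k+I_k'=a^{-1}I_{k-1}.$$
Hence $(1-a^{2k})I_k=(1-a^{2k-1})I_{k-1}$, with $I_0=1$. The series $I(z)=\sum I_kz^k$ therefore satisfies $(1-z)I(z)=(1-az)I(a^2z)$, so $I=\mathcal E$. Since
$$c_k=\frac{B^{2k-2}}{2|A|^{2k+1}}\big[(BD-AF)^2I_k+A^2F^2(I_{k-1}-I_k)\big],$$
summation gives $\sum_{k\ge0}c_k\mu^k=\Phi(\mu)$. We have $\inf I_k>0$ and $BD\ne AF$. Thus $\Phi$ increases strictly from $c_0<1$ to $\infty$.

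By (3.3), the Riccati equation reads
$$P=\frac1{2\pi}\int\frac{Q(\omega)+D^2P}{A^2+\omega^2}d\omega,$$
$$Q(\omega)=M+\mu\,\frac{B^2Q(a\omega)+P\big((BD-AF)^2+F^2a^2\omega^2\big)}{A^2+a^2\omega^2}.$$
Taking $\omega=0$ shows that $\mu B^2<A^2$ is necessary. In that range the second equation is solved by iteration. The first then becomes $P=\Phi(\mu)P+K$ with $K>0$. This identifies $\mu^*$.

*Step 2: a renewal identity.* As in [12], we work with the second moment of the diffusion coefficient. Put $Z_t=DX_t+FX_{at}$ and $q(t)=EZ_t^2$. Define functions vanishing on $(-\infty,0)$ by $g_{-1}=0$, $g_0(v)=e^{Av}$ and
$$g_k(v)=B\int_0^ve^{A(v-r)}g_{k-1}(ar)dr\quad(k\geq1),\qquad l_k(v)=Dg_k(v)+Fg_{k-1}(av)\quad(k\geq0).$$
Each decays exponentially, and
$$\hat g_k(a^k\omega)=a^{-k}B^k\prod_{j=0}^k(ia^j\omega-A)^{-1}.$$
Plancherel's theorem gives $a^k\int l_k^2=c_k$.

The noise-free response to a unit impulse at time $r>0$ is $G(t,r)=\sum_kg_k(t-a^{-k}r)$. Put
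$$L(t,r)=DG(t,r)+FG(at,r)=\sum_kl_k(t-a^{-k}r).$$
For $s>0$, the process $\bar X_t=E[X_t\mid\mathcal F_s]$ solves the noise-free equation after $s$. Variation of constants gives $X_t=\bar X_t+\int_s^tG(t,r)Z_r\,dW_r$. Hence, for $t\ge s$,
$$\begin{aligned}EX_t^2&=E\bar X_t^2+\int_s^tG(t,r)^2q(r)dr,\\ q(t)&=E(D\bar X_t+F\bar X_{at})^2+\int_s^tL(t,r)^2q(r)dr .\end{aligned} \tag{4.1}$$

We claim that the continuous function $q$ is eventually positive. Suppose $q(t)=0$, and use (4.1) with small $s$. If $D\ne0$, then $L(t,r)=De^{A(t-r)}$ on $(at,t)$, so $q$ vanishes there. If $D=0$, then $F\ne0$ and $L(t,r)=Fe^{A(at-r)}$ on $(a^2t,at)$, so $q$ vanishes there. In either case, iteration gives $q=0$ on $[0,at]$.

If the zeros of $q$ were unbounded, we would thus have $Z\equiv0$. At $t=0$ this gives $F=-D\ne0$. Then $X_t=X_{at}$, so $X$ is constant and $A+B=0$. This contradicts $BD\ne AF$.

*Step 3: the exponent.* Fix $\beta$ with $\mu=a^\beta<A^2/B^2$. For some $\vartheta\in(0,1)$ and all large $s$,
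$$|B|\int_s^te^{A(t-r)}(ar)^{\beta/2}dr\le\vartheta t^{\beta/2},\qquad t\ge s .$$
Fix such an $s\geq1$ with $q>0$ on $[s,\infty)$. Applied to the integral equation for $\bar X$, this inequality gives $E\bar X_t^2\le Kt^\beta$ for $t\ge as$. With Minkowski's inequality and induction, it also gives
$$\Big(\int_s^\infty g_k(t-a^{-k}r)^2r^\beta dr\Big)^{1/2}\le K\vartheta^kt^{\beta/2}. \tag{4.2}$$
The same bound follows for $l_k$.

For fixed $k$, dominated convergence yields
$$t^{-\beta}\int_s^\infty l_k(t-a^{-k}r)^2r^\beta dr=\mu^ka^k\int_0^{t-a^{-k}s}l_k(v)^2(1-v/t)^\beta dv\longrightarrow\mu^kc_k .$$
Here we used $(1-v/t)^{-1}\le1+v$ on the range of integration. The same domination shows that the $k$th term concentrates within bounded distance of $r=a^kt$. Distinct terms are therefore asymptotically orthogonal. Using (4.2) for the tail of the sum, we conclude that
$$t^{-\beta}\int_s^tL(t,r)^2r^\beta dr\longrightarrow\Phi(\mu).$$

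If $\beta>\beta^*$, then $\Phi(\mu)<1$. By (4.1), for large $t$,
$$t^{-\beta}q(t)\le K+\vartheta'\max_{s\le r\le t}r^{-\beta}q(r),\qquad \vartheta'<1.$$
So $q(t)\le Kt^\beta$, and (4.1)–(4.2) give $EX_t^2\le Kt^\beta$.

If $\beta$ is slightly below $\beta^*$, then $\Phi(\mu)>1$. For all $t$ beyond some $T$, we have $t^{-\beta}q(t)>\min_{s\le r\le t}r^{-\beta}q(r)$. The running minimum is thus attained in $[s,T]$, so $q(t)\ge\delta t^\beta$. For large $t$,
$$EX_t^2\ge\int_{t-1}^te^{2A(t-r)}q(r)dr\ge\delta t^\beta .\qquad ∎$$

Taking $\mu=1$ gives the decay criterion stated in the introduction.

### 4.2 Control in the diffusion

Consider
$$dX_t=(AX_t+BX_{at}+Cu_t)dt+(DX_t+FX_{at}+Hu_t)dW_t,\qquad 0<a<1,\quad H\ne0 . \tag{4.3}$$
Put $c=C/H$, $\alpha=A-cD$, $b=B-cF$ and $\alpha^+=\max(\alpha,0)$. For $\mu b^2>\alpha^2$, define
$$\Theta_\mu(\omega)=\sum_{k\ge1}(\mu b^2)^{-k}\prod_{j=0}^{k-1}(\alpha^2+a^{2j}\omega^2),$$
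$$\Psi(\mu)=2\alpha^++\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac1{\Theta_\mu(\omega)}\Big)d\omega .$$

**Theorem 4.2.** For (4.3), assume $b\ne0$ and $c^2>2\alpha^+$. Then $\mu^*$ is the unique root of $\Psi(\mu)=c^2$ in $(\alpha^2/b^2,\infty)$. For every deterministic $X_0\ne0$, the value
$$\inf_uE\int_0^\infty(1+t)^\gamma(X_t^2+u_t^2)\,dt$$
is finite if $\gamma<-1-\beta^*$ and infinite if $\gamma>-1-\beta^*$.

*Proof.* Taking the diffusion coefficient as the new control preserves both (2.3) and finiteness of the cost. So we may assume
$$dX_t=(\alpha X_t+bX_{at}+cu_t)dt+u_t\,dW_t .$$
By monotone and dominated convergence, $\Psi$ increases continuously and strictly from $2\alpha^+$ to $\infty$.

*Step 1: the Riccati maps.* Let $S=(P,\operatorname{diag}(r(\omega),m_2))$ be regular, with $m_2$ constant and $P+m_2=c^2$. By (3.3), $\mathcal R_2(S)=\operatorname{diag}(\mathcal Gr,0)$, where
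$$(\mathcal Gr)(\omega)=\frac{b^2r(a\omega)}{r(a\omega)+\alpha^2+a^2\omega^2}.$$
We also have
$$\mathcal R_1(S)=\mathcal I(r):=2\alpha^++\frac1{2\pi}\int\log\Big(1+\frac{r(\omega)}{\alpha^2+\omega^2}\Big)d\omega . \tag{4.4}$$

Formula (4.4) follows from Kalman's return difference identity and Bode's integral, as we now verify. Choose the filter $\zeta$ to be driven by $x$ alone. Then $\mathbf B=c\mathbf J$, $\mathbf R=c^2$ and $\mathbf D^\top\mathbf C=0$, so $\mathcal R_1(S)=-\mathbf K\mathbf B$. Apply (3.4) with $h=y=0$ and $\chi=(i\omega-\mathbf A)^{-1}\mathbf Bu$ to get
$$1+\frac{r(\omega)}{\alpha^2+\omega^2}=\Big|\frac{\det(i\omega-\mathbf A_c)}{\det(i\omega-\mathbf A)}\Big|^2 .$$
The principal value of $\frac1{2\pi}\int\log(|i\omega-\lambda|^2/\omega^2)d\omega$ is $|\operatorname{Re}\lambda|$. The integral term in (4.4) therefore equals
$$-\operatorname{tr}\mathbf A_c+\operatorname{tr}\mathbf A-2\alpha^+=-\mathbf K\mathbf B-2\alpha^+.$$
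This proves (4.4). By monotonicity and homogeneity, it extends to uniform limits $r$ that are bounded away from zero.

*Step 2: the threshold.* Let $\mu b^2>\alpha^2$. If (3.1) is solvable with $M=I$, its solution has the above diagonal form, since the iterates do. Rescale it so that $P+m_2=c^2$. Then $r\ge\mu\mathcal Gr$ and $\mathcal I(r)=P<c^2$. The locally bounded function $\Theta=(\alpha^2+\omega^2)/r$ satisfies
$$\Theta(\omega)\le\frac{\alpha^2+\omega^2}{\mu b^2}\big(1+\Theta(a\omega)\big).$$
Iteration gives $\Theta\le\Theta_\mu$. Hence $\Psi(\mu)\le\mathcal I(r)<c^2$.

Conversely, suppose $\Psi(\mu)<c^2$. The rational functions
$$r_0=\varepsilon+\mu b^2,\qquad r_{k+1}=\varepsilon+\mu\mathcal Gr_k$$
decrease with $k$. As $\varepsilon\to0$, the function $(\alpha^2+\omega^2)/r_k$ tends to the sum of the first $k+1$ terms of $\Theta_\mu$. Thus $P:=\mathcal I(r_k)<c^2$ for suitable $k$ and $\varepsilon$. Condition 2 of Theorem 3.1 holds with $r=r_k$, $m_2=c^2-P$ and $M=\operatorname{diag}(\varepsilon,m_2)$.

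This identifies $\mu^*$. Finiteness from time zero follows by using $u=0$ on $[0,1]$ and then applying (2.3).

*Step 3: above the threshold, finite cost forces the noise to vanish.* Let $\mu=a^{-1-\gamma}>\mu'>\mu^*$, and suppose that $w$ has finite cost. The function
$$r_*(\omega)=\frac{\mu'b^2}{1+\Theta_{\mu'}(a\omega)}$$
is even, continuous and positive, and tends to zero at infinity. It satisfies $\mu'\mathcal Gr_*=r_*$ and $\mathcal I(r_*)=\Psi(\mu')>c^2$. By the Stone–Weierstrass theorem, there is an even rational $r$ with $r_*+\varepsilon\le r\le r_*+2\varepsilon$.

For large $s$, put $\tilde w=(\tilde x,\tilde u)=w-E[w\mid\mathcal F_s]$. Apply Lemma 3.4 to $\tilde w$, with
$$S=(c^2-\varepsilon,\operatorname{diag}(r,\varepsilon)),\qquad\xi=0,\qquad\psi=\tilde w,\qquad g=u\mathbf 1_{[s,\infty)}.$$
Since $\|\tilde u\|\le\|g\|$, we obtain
$$(\mu/\mu'-1)\|\tilde x\|_{r_*}^2+(\Psi(\mu')-c^2)\|g\|^2\le4\varepsilon(\|\tilde x\|^2+\|g\|^2). \tag{4.5}$$

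The process $Y=\varrho^{1/2}\tilde x$ satisfies $dY=f\,dt+\varrho^{1/2}g\,dW$ and $Y_s=0$, where $E\int f^2\le K(\|\tilde x\|^2+\|g\|^2)$. Thus $i\omega\hat Y=\hat f+\int e^{-i\omega t}\varrho_t^{1/2}g_t\,dW_t$ for almost every $\omega$. For $R\ge1$, it follows that
$$E\int_{|\omega|>R}|\hat Y|^2d\omega\le KR^{-1}(\|\tilde x\|^2+\|g\|^2).$$
Fix $R$ large. Since $r_*$ has a positive minimum on $[-R,R]$, we get
$$\|\tilde x\|^2\le K(\|\tilde x\|_{r_*}^2+\|g\|^2),$$
with $K$ independent of $\varepsilon$ and $s$. For small $\varepsilon$, (4.5) now forces $g=0$.

*Step 4: the noise-free tail.* Almost every path solves $\dot X_t=\alpha X_t+bX_{at}$ on $[s,\infty)$ and satisfies $\int_s^\infty t^\gamma X_t^2dt<\infty$. We prove a weighted $L^2$ uniqueness statement, in the spirit of [7].

Let $f\in C_c^\infty((as,\infty))$ satisfy $|\hat f(\omega)|\le Ke^{-|\omega|^{1/2}}$. Repeated integration by parts gives $\int Xf=\int Xf_k$, where
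$$f_k(t)=(-a/b)^k\Big[\prod_{j=1}^k(a^j\partial+\alpha)f\Big](a^kt).$$
Choose $\alpha_1$ with $\alpha^2<\alpha_1^2<\mu b^2$. Then
$$\begin{aligned}\int t^{-\gamma}f_k^2\,dt&\le K(\mu b^2)^{-k}\int\prod_{j=1}^k(\alpha^2+a^{2j}\omega^2)|\hat f|^2d\omega\\&\le K\Big(\frac{\alpha_1^2}{\mu b^2}\Big)^k\int e^{K\log^2(2+|\omega|)}|\hat f|^2d\omega\longrightarrow0 .\end{aligned}$$
By the Cauchy–Schwarz inequality, $\int Xf=0$.

These test functions include nonnegative Gevrey bumps with arbitrarily small supports. Hence $X=0$ on $[as,\infty)$. Its quadratic variation vanishes there, so $u=0$ there too. Repeating the argument with $as,a^2s,\dots$ gives $X_0=0$, a contradiction. ∎

### 4.3 Random slope in the input delay

Return to the Markov-modulated $\tau$, and consider
$$dX_t=(AX_t+u_t+bu_{\tau(t)})dt+Hu_t\,dW_t,\qquad A>0 . \tag{4.6}$$
Define
$$f(\omega)=\big(AI-\Lambda-i\omega\operatorname{diag}(a_j)\big)^{-1}\mathbf 1,\qquad \iota(\omega)=\sum_{j\ne l}p_j\lambda_{jl}|f_l(\omega)-f_j(\omega)|^2,$$
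and let $\nu(d\omega)=\dfrac{A\,d\omega}{\pi(A^2+\omega^2)}$.

**Theorem 4.3.** System (4.6) is $\gamma$-stabilizable if and only if
$$\int\log\big(2A(H^2+\mu b^2\iota(\omega))\big)\,\nu(d\omega)<0, \tag{4.7}$$
where the value $-\infty$ is allowed.

In particular, let $H=0$ and $b\ne0$. If all slopes are equal, the system is $\gamma$-stabilizable for every $\gamma$. Otherwise
$$\mu^*=\frac1{2Ab^2}\exp\Big(-\int\log\iota\,d\nu\Big)<\infty ,$$
and the system is not $0$-stabilizable when $|b|$ is large.

*Proof.* By the Feynman–Kac formula, $f_j=E\big[\int_0^\infty e^{-At+i\omega\tau(t)}dt\mid\eta_0=j\big]$. Thus $|f_j|\le1/A$, and $\iota$ is bounded, even and rational.

Let $S=(P,\operatorname{diag}(m_1,r(\omega)))$ be regular, with $m_1$ constant. Write $\rho(m_1)=\mathcal R_1(S)$ and $R=r+H^2P$. As $m_1\downarrow0$, the value $\rho(m_1)$ decreases to
$$\rho_0=\inf\Big\{\frac1{2\pi}\int R|\hat u|^2d\omega:\ u\in L^2(0,\infty),\ \int_0^\infty e^{-At}u_t\,dt=-1\Big\}.$$
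Szegő's formula gives
$$\rho_0=2A\exp\int\log R\,d\nu .$$
Indeed, write $R=|O(i\omega)|^2$ with $O$ and $1/O$ proper, stable and rational. The Cauchy–Schwarz inequality gives the minimum $2A|O(A)|^2$, and Poisson's formula evaluates $|O(A)|$.

In the problem defining $\mathcal R_2$, take $v=(0,1)$ and put $\tilde x_t=x_t+bf_{\eta_t}e^{i\omega\tau(t)}$. The equation for $f$ gives
$$d\tilde x_t=(A\tilde x_t+u_t)dt+b\,dN_t .$$
Here $N$ has locally finite variation and is a martingale for $t\ge0$, with $E|N_t-N_0|^2=\iota(\omega)t$.

Apply (3.4) with $h=y=0$ to $(\tilde x,u)$. The stationary cost with $\tilde x$ in place of $x$ equals
$$b^2\iota\,\rho(m_1)+E|u_0-\mathbf K\chi_0|_{\mathbf R}^2.$$
The last term vanishes for $u=\mathbf K\chi$, where $\chi_t=b\int_{-\infty}^te^{\mathbf A_c(t-r)}\mathbf J\,dN_r$. Furthermore,
$$\tfrac12|\tilde x|^2-b^2/A^2\le|x|^2\le2|\tilde x|^2+2b^2/A^2 .$$
Hence $\mathcal R_2(S)=\operatorname{diag}(0,r^+)$, with
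$$b^2\iota\rho_0\le r^+\le b^2\iota\rho(2m_1)+2m_1b^2/A^2 . \tag{4.8}$$
For the lower bound, we first decrease $m_1$ and then let it tend to zero.

Suppose the system is $\gamma$-stabilizable, and take $M=I$. The iterates $S_k$, $k\ge1$, have the above diagonal form. Their values $\rho_{0,k}$ increase to some $\rho_\infty\in(0,\infty)$. By (4.8) and $P_{k+1}\geq\rho_{0,k}$,
$$R_{k+1}\ge1+(H^2+\mu b^2\iota)\rho_{0,k}.$$
Passing to the limit gives
$$\int\log\big(2A(\rho_\infty^{-1}+H^2+\mu b^2\iota)\big)d\nu\le0 ,$$
which implies (4.7).

Conversely, assume (4.7). Take $P=1$ and $r=\mu b^2\iota+2\varepsilon$, with $\varepsilon$ so small that $\rho_0<1$. Choose $m_1>0$ with $\rho(2m_1)\le1$ and $2\mu m_1b^2/A^2\le\varepsilon$. By (4.8), condition 2 of Theorem 3.1 holds for $M=\operatorname{diag}(m_1,\varepsilon)$.

Finally, irreducibility shows that $\iota(\omega)=0$ exactly when $f(\omega)$ is a constant vector. For $\omega\ne0$, this happens exactly when all slopes are equal. A nonzero rational function has a $\nu$-integrable logarithm, which proves the last assertions. ∎

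Thus the attainable rate is not determined by the mean slope. It depends on the fluctuations of the delay even though the controller observes them as they occur.

## References

1. Y. Li and Y. Han, Stochastic maximum principle for control system with time-varying delay, arXiv:2401.07520.
2. S. Peng and Z. Yang, Anticipated backward stochastic differential equations, *Ann. Probab.* 37 (2009), 877–902.
3. M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, *IEEE Trans. Automat. Control* 45 (2000), 1131–1143.
4. J. Sun and J. Yong, Stochastic linear quadratic optimal control problems in infinite horizon, *Appl. Math. Optim.* 78 (2018), 145–183.
5. H. Zhang and J. Xu, Control for Itô stochastic systems with input delay, *IEEE Trans. Automat. Control* 62 (2017), 350–365.
6. M. Wakaiki, M. Ogura and J. P. Hespanha, LQ-optimal sampled-data control under stochastic delays: gridding approach for stabilizability and detectability, *SIAM J. Control Optim.* 56 (2018), 2634–2661.
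7. T. Kato and J. B. McLeod, The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$, *Bull. Amer. Math. Soc.* 77 (1971), 891–937.
8. J. A. D. Appleby and E. Buckwar, Sufficient conditions for polynomial asymptotic behaviour of the stochastic pantograph equation, arXiv:1607.00423.
9. M. H. Song, Y. L. Lu and M. Z. Liu, Stability of analytical solutions and convergence of numerical methods for non-linear stochastic pantograph differential equations, arXiv:1502.00061.
10. H. Wu, J. Hu and C. Yuan, Stability of numerical solution to pantograph stochastic functional differential equations, arXiv:2108.01248.
11. J. A. D. Appleby and E. Lawless, Characterisation of asymptotic behaviour of perturbed deterministic and stochastic pantograph equations, arXiv:2410.16435.
12. J. A. D. Appleby, X. Mao and M. Riedle, Geometric Brownian motion with delay: mean square characterisation, *Proc. Amer. Math. Soc.* 137 (2009), 339–348.
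13. M. Tomizuka, Optimal continuous finite preview problem, *IEEE Trans. Automat. Control* 20 (1975), 362–365.
14. D. C. Youla, On the factorization of rational matrices, *IRE Trans. Inform. Theory* 7 (1961), 172–189.
15. K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.
16. M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, 1964.
17. S. Ramanujan, Some definite integrals, *Messenger Math.* 44 (1915), 10–18.
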